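# A Short Proof of the Query Bound for Learning Regular Languages with Class Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

When a language model serves as the teacher of an automata learner, its membership answers can be wrong in a way that repetition does not fix. Chen, Trivedi and Velasquez (2026) proposed the algorithm CAPAL for this setting and bounded its query complexity in terms of a noise margin $\gamma$. Their argument combines a potential function with results on $L^\star$, counterexample decomposition and discrimination trees. We give a proof that uses none of these. It has two parts: (1) a concentration bound for one class query; (2) the observation that, when class queries are correct, the first hypothesis already has the right transitions, so every counterexample permanently fixes one acceptance bit. For a target with $n$ states and a budget of $m=O(\gamma^{-2}\log(1/\alpha))$ suffixes, this gives at most $n+1$ equivalence queries and $(|\Sigma|n+1)m+n$ membership queries, which improves the original bound. Separately, we show that the margin hypothesis cannot be removed: without it, every learner needs $\Omega(n\log n)$ equivalence queries.

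## 1 Introduction

Finite automata turn informal requirements into objects that can be inspected, composed and verified. A large language model can help to build one by judging whether individual words meet a requirement, while a simulator supplies counterexamples to candidate automata. Recent embodied agents acquire skills and constraints in this way (Chen et al., 2026b). The language model may misjudge the same word every time it is asked, so the learner must tolerate *persistent* errors.

With an exact teacher, $L^\star$ learns a deterministic finite automaton (DFA) from polynomially many membership queries (MQs) and equivalence queries (EQs) (Angluin, 1987). Counterexample decomposition (Rivest & Schapire, 1989) and discrimination trees (Kearns & Vazirani, 1994; Isberner et al., 2014) reduce its cost. Angluin et al. (1997) allow a bounded set of malicious errors, and Bshouty & Owshanko (2001) allow missing answers. Closest to the present setting, Ron & Rubinfeld (1995) learn DFAs approximately under independent persistent errors. The idea of comparing two prefixes by their rate of disagreement over many suffixes appears in their work.

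Chen et al. (2026a), henceforth CTV, call such a comparison a *class query* and build the exact learner CAPAL around it. Their main result (Theorem 1 there) states that, with high probability, CAPAL learns an $n$-state target with

$$\#\mathrm{EQ}=O(n),\qquad \#\mathrm{MQ}=O(|\Sigma|n^2\rho+nL_{\mathrm{CE}})+O(m|\Sigma|n\rho). \tag{1}$$

Here $\rho\ge1$ bounds the length of a shortest word reaching each state, and $L_{\mathrm{CE}}$ bounds the length of counterexamples. The budget $m=O(\gamma^{-2}\log(1/\alpha))$ makes each class decision with confidence $1-\alpha$ at noise margin $\gamma$. Their argument, the only one we know of, imports four results on noiseless learning and tracks a potential through two kinds of counterexample.

Under the theorem's own margin hypothesis, the structural refinements analysed in that argument are never triggered. Class queries decide whether two words reach the same state, so closing the table is a graph search of the target. Such a search is classical: it is the closedness step of Angluin (1987), and Freund et al. (1993) similarly recognize states by the labels of short suffixes. Our point is that it accounts for the whole run of CAPAL.

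This paper contributes the following.

1. We prove the theorem from two short lemmas and a union bound (Appendices A.1 and A.2), and remove $\rho$, $L_{\mathrm{CE}}$ and the $n^2$ term from (1).
2. The proof covers two dependencies that a direct use of Hoeffding's inequality overlooks: two table rows can share words, and the learner chooses its comparisons adaptively.
3. We show that the hypotheses cannot be dropped (Appendix A.3). The proof does not rely on this part.

## 2 Preliminaries

**Deterministic Finite Automata.** For a DFA $\mathcal A$ over $\Sigma$, let $\delta^{\mathcal A}$ be its transition function, $\mathcal A[w]$ the state reached by the word $w$, and $\mathcal A(w)\in\{0,1\}$ the acceptance bit of that state. The target $\mathcal M$ is a minimal DFA with $n$ states. We write $u\equiv v$ if $\mathcal M[u]=\mathcal M[v]$.

**Concentration Inequalities.** We use two standard bounds. Each also holds for the lower tail.

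- *Hoeffding (1963, Theorems 1 and 4).* Let $\bar X$ be the mean of $m$ uniform draws, with or without replacement, from a finite population of numbers in $[0,1]$. Then $\Pr[\bar X-\mathbb E\bar X\ge t]\le e^{-2mt^2}$.
- *McDiarmid (1989).* Let $f$ be a function of finitely many independent variables that changes by at most $c_i$ when the $i$th variable changes. Then $\Pr[f-\mathbb Ef\ge t]\le \exp(-2t^2/\sum_i c_i^2)$.

## 3 Probabilistic MATs

**Definition 3.1** (pMAT). *A probabilistic minimally adequate teacher for $\mathcal M$ answers two kinds of query.*

- *An MQ on $w$ returns a label $y(w)\in\{0,1\}$. The labels are drawn once, independently for distinct words.*
- *An EQ on a DFA $\mathcal H$ returns* OK *if $\mathcal H$ and $\mathcal M$ accept the same language. Otherwise it returns a word $z$ with $\mathcal H(z)\ne\mathcal M(z)$, which may be chosen adversarially.*

The standard case is *uniform noise*, where $\Pr[y(w)\neq\mathcal M(w)]=\eta<\frac12$ for every $w$. Word-dependent rates are also allowed. Independence is the assumption behind CTV's use of Hoeffding's inequality.

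The learner has a finite set $E_{\mathrm{pool}}$ of suffixes and a noise floor $p_0$. Define

$$\Delta(u,v)=\frac{|\{e\in E_{\mathrm{pool}}:y(ue)\ne y(ve)\}|}{|E_{\mathrm{pool}}|},\qquad \mu(u,v)=\mathbb E\,\Delta(u,v).$$

**Definition 3.2** (Safe floor and noise margin). *The floor $p_0$ is safe with margin $\gamma>0$ if*

$$\mu(u,v)\le p_0\ \text{ for } u\equiv v,\qquad \mu(u,v)\ge p_0+\gamma\ \text{ for } u\not\equiv v. \tag{2}$$

Both conditions come from CTV. The first follows from their safe noise cap $p_0=2\bar\eta(1-\bar\eta)$ with $\eta\le\bar\eta\le\frac12$ (their App. A.3.2). Indeed, under uniform noise and for $u\ne v$,

$$\mu(u,v)=2\eta(1-\eta)+(1-2\eta)^2\,d(u,v), \tag{3}$$

where $d(u,v)$ is the fraction of pool suffixes $e$ with $\mathcal M(ue)\ne\mathcal M(ve)$. The second condition spells out their noise margin. Their App. A.4 gives a pair the gap $\gamma(u,v)=\mu(u,v)-p_0$ and a budget of order $\gamma(u,v)^{-2}\log(1/\alpha)$. A single budget for all class decisions means a common lower bound $\gamma$ on the gaps of inequivalent pairs. We use (2) only for pairs that the algorithm compares.

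## 4 CAPAL Algorithm

**Noise-aware class query.** The pool contains at least $m$ words. The learner samples $m$ of them uniformly, with or without replacement and independently of the labels. Using the entire pool is a special case. The sample is kept as long as the set $E_{\mathrm{core}}$ of discriminators is unchanged.

Let $D(u,v)$ be the fraction of suffixes $e$, in the sample together with $E_{\mathrm{core}}$, for which $y(ue)\ne y(ve)$. The class query answers

$$u\sim v\iff D(u,v)\le p_0+\tau .$$

CTV also stop a comparison once its outcome is determined, and reuse earlier negative answers. Neither shortcut affects a run whose comparisons are all correct.

**Hypothesis construction and refinement.** Algorithm 1 restates CTV's pseudocode, which we follow wherever their prose differs from it. MQ answers are cached, and searches proceed in a fixed order. As in CTV, the fixed budget spent on estimating $p_0$ is not counted.

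> **Algorithm 1: CAPAL (Chen et al., 2026a).** Start with $S=\{\varepsilon\}$ and $E_{\mathrm{core}}=\emptyset$, and repeat:
>
> 1. *Classes.* Group $S$ into classes using $\sim$, and choose representatives.
> 2. *Closedness.* If some $sa\in S\Sigma$ has no $u\in S$ with $sa\sim u$, add the prefixes of $sa$ to $S$ and go to step 1.
> 3. *Consistency.* If the $a$-successors of one class lie in two classes, add a discriminator to $E_{\mathrm{core}}$ and go to step 1. (How it is chosen will not matter.)
> 4. *Hypothesis.* Build $\mathcal H$ on the classes, starting at the class of $\varepsilon$, with $\delta^{\mathcal H}(C,a)=C'$ when $\mathrm{rep}(C)a\sim\mathrm{rep}(C')$. If stored counterexamples reach $C$ and their true labels agree, give $C$ that label. Otherwise use the majority label of the words in $C$. Submit $\mathcal H$, and return it on OK.
> 5. *Counterexample.* Store $z$ with its true label $1-\mathcal H(z)$. If $z=uae$ with $\delta^{\mathcal H}(\mathcal H[u],a)\ne\mathcal H[ua]$, add $e$ to $E_{\mathrm{core}}$ and the prefixes of $z$ to $S$. Otherwise, if $z$ has been returned before, add its suffixes to $E_{\mathrm{core}}$.

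**Corrected labels.** CTV's analysis treats the labels in a class query as the oracle's noisy answers, as we did above. Their pseudocode also writes the true label of each counterexample into the MQ cache, where later class queries could read it. We call this the *overwriting variant* and cover it too. It requires a small $\alpha$, since otherwise its class decisions need not have confidence $1-\alpha$ (Proposition 2).

**Parameters.** For $\alpha\in(0,1)$, set

$$m=\big\lceil 72\,\gamma^{-2}\ln(2/\alpha)\big\rceil,\qquad \tau=\gamma/2. \tag{4}$$

This is CTV's tolerance $\min\{\tau_{\max},\sqrt{\ln(2/\alpha_0)/(2m)}\}$ at significance input $\alpha_0=2e^{-m\gamma^2/2}$. Since $\ln(2/\alpha_0)=\Theta(\ln(2/\alpha))$, the budget has the same order in either parameter. If the fixed cap $\tau_{\max}$ is below $\gamma/2$, first lower $\gamma$ to $2\tau_{\max}$, which costs a constant factor.

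**Theorem 1** (Query complexity). *Let $p_0$ be safe with margin $\gamma$, and run CAPAL with the parameters (4). With probability at least $1-n(|\Sigma|n+1)\alpha$, it halts and returns the minimal DFA of the target, using*

$$\#\mathrm{EQ}\le n+1,\qquad \#\mathrm{MQ}\le(|\Sigma|n+1)\,m+n .$$

*In particular, (1) holds. The same is true of the overwriting variant if the suffixes are sampled without replacement and $\alpha\le e^{-\gamma n/9}$.*

The proof is in Appendices A.1 and A.2. As in CTV, the failure probability is $\alpha$ times a count of comparisons. Taking $\alpha=\delta/(n(|\Sigma|n+1))$ makes it at most $\delta$, with $m=O(\gamma^{-2}\log(|\Sigma|n/\delta))$.

**Running Example.** Take CTV's example of the words over $\{a,b\}$ with an even number of $a$'s, with $\eta=0.1$ and $p_0=0.18$. Every suffix separates the two states, so (3) gives $\gamma=0.64$. Closedness adds $a$ to $S$ and then finds $b\sim\varepsilon$, $aa\sim\varepsilon$ and $ab\sim a$. All transitions are now known. If $y(a)$ is wrong and $y(\varepsilon)$ is right, the first hypothesis accepts every word. Any counterexample corrects the odd state, and the second EQ returns OK.

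## 5 Discussion and Conclusion

Under a noise margin, the two oracles do separate jobs. Membership queries determine the transitions, and equivalence queries correct the acceptance bits. This is why the length of the counterexamples does not enter the bound.

The margin is a real restriction, both here and in CTV's theorem. For targets whose states differ on very few suffixes, CAPAL need not halt, and no learner achieves $O(n)$ equivalence queries in general (Appendix A.3). Discrimination trees may still help on such targets in practice, but that benefit lies outside the theorem.

## A Appendix

### A.1 Correctness and Convergence

#### A.1.1 Noise-aware row equality

Let $D$ be computed from the initial sample, with $E_{\mathrm{core}}=\emptyset$. Call a pair $(u,v)$ *good* if

- $u\equiv v$ and $D(u,v)<\mu(u,v)+\gamma/4$, or
- $u\not\equiv v$ and $D(u,v)>\mu(u,v)-\gamma/4$.

By (2), a good pair has $D(u,v)$ on the correct side of the threshold $p_0+\gamma/2$, at distance more than $\gamma/4$.

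**Lemma 1** (One class query). *Each fixed pair $(u,v)$ is good with probability at least $1-\alpha$.*

*Proof.* Put $t=\gamma/12$, so that $e^{-2mt^2}\le\alpha/2$ by (4), and let $K=|E_{\mathrm{pool}}|\ge m$. List the $2K$ words $ue$ and $ve$ for $e\in E_{\mathrm{pool}}$. A word $w$ occurs $k_w\le2$ times in this list, and changing $y(w)$ changes $\Delta$ by at most $k_w/K$. Since $\sum_w(k_w/K)^2\le 4/K\le4/m$, McDiarmid's inequality gives

$$\Pr[\Delta-\mu\ge2t]\le e^{-2mt^2}.$$

Given the labels, $D$ is the mean of $m$ draws from a population with mean $\Delta$. Hoeffding's inequality therefore gives

$$\Pr[D-\Delta\ge t]\le e^{-2mt^2}.$$

As $3t=\gamma/4$, we get $\Pr[D-\mu\ge\gamma/4]\le\alpha$. The lower tail is symmetric, and each pair needs only one tail. □

#### A.1.2 Counterexamples under correct class queries

An *ideal run* is a run of Algorithm 1 with $\equiv$ in place of $\sim$. Its labels are still noisy, and its counterexamples are arbitrary.

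**Lemma 2** (Ideal runs). *There is a set $S^*$ of $n$ words, not depending on the labels, the sample or the counterexamples, with the following property. Put $T=\{\varepsilon\}\cup S^*\Sigma$. Every ideal run compares only pairs in $T\times S^*$, keeps $E_{\mathrm{core}}$ empty, and returns a copy of $\mathcal M$ after at most $n$ counterexamples.*

*Proof.* Initially $S$ is prefix-closed and its words are pairwise inequivalent. Step 2 preserves both properties, because it adds the single word $sa$, and only when $sa$ is equivalent to no word of $S$. So it stops at a set $S^*$ determined by $\mathcal M$ and the search order. Since $S^*$ is prefix-closed, $S^*\subseteq T$.

The set of states reached by $S^*$ contains the initial state and is closed under transitions. Hence $S^*$ has exactly one word for each state of $\mathcal M$. The classes are singletons, so step 3 does nothing. Step 4 builds a hypothesis with the initial state and transitions of $\mathcal M$, in which only acceptance bits can be wrong.

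Now consider any round with $S=S^*$ and $E_{\mathrm{core}}=\emptyset$. All words reaching a given state have the same true label, so step 4 correctly labels every state reached by a stored counterexample. A new counterexample must therefore reach a state that no earlier one reached. In particular, it is not a repeat. It has no split either, since $\delta^{\mathcal H}(\mathcal H[u],a)$ and $\mathcal H[ua]$ are both the class of $ua$. Thus step 5 leaves $S$ and $E_{\mathrm{core}}$ unchanged, and the same reasoning applies in the next round.

There are only $n$ states, so at most $n$ counterexamples occur before OK. Every comparison along the way is between a word of $S^*\cup S^*\Sigma=T$ and a word of $S^*$. □

### A.2 Complexity Analysis

*Proof of Theorem 1.* The set $T\times S^*$ is fixed in advance and has $n(|\Sigma|n+1)$ elements. By Lemma 1, all of them are good with probability at least $1-n(|\Sigma|n+1)\alpha$. Assume this event.

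The actual run is then an ideal run, by induction on its class queries. If all answers so far were correct, Lemma 2 shows that $E_{\mathrm{core}}$ is empty and that the next pair lies in $T\times S^*$. That pair is good, so the next answer is correct too.

By Lemma 2, the run returns a copy of $\mathcal M$ after at most $n+1$ EQs. Its MQs are on the words of $S^*$ and the words $ue$ with $u\in T$ and $e$ in the sample. There are at most $n+(|\Sigma|n+1)m$ of these.

In the overwriting variant, at most $n$ labels have been overwritten at any stage of the induction. When the sampled suffixes are distinct, each label enters at most two of the $m$ terms of $D(u,v)$. The condition $\alpha\le e^{-\gamma n/9}$ gives $m\ge8n/\gamma$, so $D(u,v)$ moves by at most $2n/m\le\gamma/4$. Good pairs are still answered correctly, and the same induction applies. □

**Remark.** Goodness does not refer to $p_0$. The floor may therefore be estimated from the same noisy labels: on the event above, the conclusion holds whenever the estimate satisfies (2).

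### A.3 Necessity of the Hypotheses

**The margin is needed for CAPAL.** Let $\eta=0$ and let the target language be $\{\varepsilon\}$. Two prefixes can disagree only on the empty suffix, so $D\le1/m$ on any $m$ distinct suffixes. CTV's tolerance is at least $1/m$ once $m\ge\max\{3,1/\tau_{\max}\}$. Every class query then answers "same", whatever discriminators have been added. All hypotheses have one state, and CAPAL never halts.

**The margin is needed for every learner.** Changing the algorithm does not recover the bound on equivalence queries.

**Proposition 1.** *Fix uniform noise $0<\eta<\frac12$. For an integer $r\ge1$, let $n=3\cdot2^{2^r}$ and $N=\frac n3\log_2\frac n3$. For every randomized learner, even one with unlimited MQs, there are a binary target with at most $n$ states and an exact EQ oracle such that the learner receives* OK *within $\eta N/2$ EQs with probability at most $e^{-\eta^2N/2}$.*

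*Proof.* Put $\ell=2^r+r$, so that $N=2^\ell$. Every $L\subseteq\{0,1\}^\ell$ has at most $n$ residual languages, by a standard count (cf. Champarnaud & Pin, 1989). There are fewer than $2\cdot2^{2^r}$ prefixes of length at most $\ell-r$. The residual of any longer prefix is a subset of $\{0,1\}^j$ for some $j<r$, and there are at most $\sum_{j<r}2^{2^j}\le2^{2^r}$ such sets.

Choose $L\subseteq\{0,1\}^\ell=\{w_1,\dots,w_N\}$ uniformly at random. The EQ oracle inspects $w_1,w_2,\dots$ in order and returns the first misclassified word. If there is none, it gives any valid answer.

Condition on the learner's coins and on all noisy labels. The true labels of the $w_i$ remain independent, and each takes either value with probability at least $\eta$. Let $X_i=1$ if $w_i$ is never inspected or is misclassified at its first inspection, and let $X_i=0$ otherwise.

The true labels of $w_1,\dots,w_{i-1}$ determine the interaction until $w_i$ is first inspected, and they determine $X_1,\dots,X_{i-1}$. Hence $\Pr[X_i=1\mid X_1,\dots,X_{i-1}]\ge\eta$, and $\sum_iX_i$ stochastically dominates $\mathrm{Bin}(N,\eta)$.

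A run that receives OK has inspected every $w_i$, so it has used at least $\sum_iX_i$ EQs. By Hoeffding's inequality, this sum is at most $\eta N/2$ with probability at most $e^{-\eta^2N/2}$. Averaging over $L$ gives the required target. □

By (3), each of these targets has some positive margin for the pool $\{0,1\}^{\le\ell}$ and the floor $2\eta(1-\eta)$. So it also matters that the pool contains at least $m$ words. Resampling a small pool is no substitute.

**Overwriting needs a small $\alpha$.** Correcting labels can make two equivalent rows disagree more often.

**Proposition 2.** *There are instances satisfying (2) and (4), with $\gamma$ fixed and $\alpha=e^{-\Theta(n)}$, on which the overwriting variant makes a wrong class decision with probability tending to $1$ as $n\to\infty$.*

*Proof.* Let $n$ be a prime congruent to $3$ modulo $4$. Let the unary target accept $a^i$ when $i$ is a nonzero square modulo $n$. Any two distinct cyclic shifts of this pattern differ in $(n+1)/2$ positions (Paley, 1933).

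Take $E_{\mathrm{pool}}=\{a^i:0\le i<n\}$, uniform noise $\eta=0.3$ and $p_0=0.42$. By (3), condition (2) holds with $\gamma=0.08$, so the threshold is $0.46$. Choose $\alpha=2e^{-n\gamma^2/72}$, so that $m=n$, and use the entire pool.

While class decisions are correct, Lemma 2 applies with $S^*=E_{\mathrm{pool}}$. For each $i<n$ with $y(a^i)$ wrong, let the teacher return $a^{n+i}$. After the last of these counterexamples, step 2 compares the equivalent words $a^n$ and $\varepsilon$ again.

Their cached labels now differ at the suffix $a^i$ exactly when at least one of $y(a^i)$ and $y(a^{n+i})$ was originally wrong. These events are independent, each with probability $1-0.7^2=0.51$. So the disagreement rate exceeds $0.46$ with probability tending to $1$. □
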